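\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\na}{n_{\mathrm{na}}}
\newcommand{\nad}{n_{\mathrm{ad}}}
\newcommand{\nint}{n_{\mathrm{int}}}

\begin{document}
\title{Extreme Compressive Sampling for Every Hidden-Subspace Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many samples are needed to learn a hidden subspace when each $d$-dimensional sample is seen through only $m$ linear measurements. The data are standard Gaussian outside the subspace. Inside it they follow an arbitrary fixed sub-Gaussian law, possibly tied to a label. This covers spiked covariance, non-Gaussian component analysis and all Gaussian multi-index models. Two integers $L\le K$ attached to the law decide the answer. For accuracy $\epsilon$, non-adaptive measurements need $\Theta(d(d/m)^K/\epsilon^2)$ samples, so the known factor $m^2/d^2$ for covariances is the case $K=2$. For constant accuracy, adaptive measurements need $\Theta(d^2/m)$ samples if $L=1$, $\Theta((d^2/m)\log(ed/m))$ if $L=2$, and $\Theta(d^L/m^{L-1})$ if $L\ge3$. The constants depend only on the law. The integer $L$ is the generative leap exponent, which is believed to govern efficient algorithms on uncompressed data. Under compression it governs all algorithms. The proofs give a strong data-processing inequality of arbitrary order for sequentially chosen measurements, and an optimal distribution-free estimator of moment tensors from random projections.
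\end{abstract}

\section{Introduction}

High-dimensional data are often informative in only a few directions. Principal components analysis looks for directions of excess variance, and non-Gaussian component analysis for directions in which the data are not normal. Multi-index regression, which includes learning a narrow neural network, looks for the directions on which a label depends. In all three problems the goal is to find a hidden subspace.

We consider these problems when each sample in $\RR^d$ can be observed only through $m$ linear measurements. Azizyan, Krishnamurthy and Singh~\cite{aks} proved that a covariance matrix and its principal subspace can be estimated from one fresh random projection of each sample, even if $m=1$. They also showed that compression multiplies the effective sample size by $m^2/d^2$. Their theory concerns second moments and uniformly random projections. It leaves open what compression costs when the subspace is invisible in the covariance, and how much of the cost can be avoided by choosing the measurements well.

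We answer both questions for every sub-Gaussian model that is standard Gaussian outside a subspace of fixed dimension. Each such model has two exponents $L\le K$. The first, $K$, is the order of the moments needed to see the whole subspace. The second, $L$, is the order needed to see one more direction after conditioning on those already found. Under a mild regularity condition, the optimal numbers of samples for non-adaptive and adaptive measurements are
\begin{equation}\label{eq:main}
\na\asymp\frac{d}{\epsilon^2}\Big(\frac dm\Big)^{K},\qquad
\nad\asymp\frac{d^2}{m}\Big(\frac1{\epsilon^2}+\Gamma_L\Big),\qquad
\Gamma_L\triangleq\begin{cases}1,&L=1,\\ \log(ed/m),&L=2,\\ (d/m)^{L-2},&L\ge3.\end{cases}
\end{equation}
No logarithmic factors are suppressed.

The first half of the paper constructs estimators that attain these rates. The non-adaptive one uses the random projections of~\cite{aks} and rests on a distribution-free estimator of moment tensors. The adaptive one locates the hidden subspace inside a sequence of random subspaces whose dimensions double. The second half proves that no choice of measurements does better. For $L\ge3$ the lower bound holds even if the learner stores the samples and queries them one measurement at a time, in any order.

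Three consequences are worth stating at the outset. First, without compression $O(d/\epsilon^2)$ samples suffice in every one of these models, and $L$ is known to be an obstacle only for restricted classes of algorithms~\cite{dplb,dlb}. Under compression it is an information-theoretic obstacle. Second, for $m=O(\log d)$ our adaptive estimator runs in polynomial time, so there is no gap between statistical and computational sample complexity. Third, $K-L$ can be arbitrarily large, so adaptivity can save any fixed power of $d$.

Most of the work lies in avoiding logarithmic losses while making no smoothness assumption on the model. For the upper bound we arrange that errors do not accumulate over the $\log(d/m)$ doubling steps. For the lower bounds we show that measurements with squared overlap $\tau$ with the hidden subspace carry Kullback--Leibler information $O(\tau^k)$ and Fisher information $O(m\tau^{k-1})$, where $k$ is the order of the first informative moment. A stopping argument turns the first estimate into the bound for $L\ge3$. A logarithmic Sobolev inequality turns the second into the bound for $L\le2$.

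The model is specified next, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:est} describes the estimators. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:concl} concludes. The appendices list the cited tools and prove the technical lemmas.

\subsection{Setup}

A \emph{model} is the law $\mathsf P$ of a pair $(Y,Z)$. Here $Z\in\RR^r$ satisfies $\EE e^{c_0\|Z\|^2}<\infty$ for some $c_0>0$, and the label $Y$ takes values in a standard Borel space. A constant label gives an unsupervised problem. Let $d\ge3r+1$, and let $V\in\RR^{d\times r}$ be an unknown matrix with orthonormal columns $v_1,\dots,v_r$, range $\Vc$, and projection $\Pi=VV^T$. The samples are $(y_t,x_t)$, $t=1,\dots,n$, where
\[
x_t=Vz_t+(I-\Pi)g_t,
\]
and the $(y_t,z_t)\sim\mathsf P$ and $g_t\sim\mathcal N(0,I_d)$ are all independent. We write $P_S$ for the projection onto a subspace $S$, and $Z_S=P_SZ$. We assume that there is no unit vector $u$ for which $\langle u,Z\rangle$ is standard normal and independent of $(Y,Z_{u^\perp})$. Otherwise $\Pi$ is not identifiable.

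The learner knows $\mathsf P$. It observes $y_t$ and $A_t^Tx_t$, where $A_t\in\RR^{d\times m}$ has orthonormal columns and $1\le m\le d$. We distinguish three kinds of procedure, each of which may be randomized.
\begin{itemize}
\item A \emph{non-adaptive} procedure chooses all the $A_t$ in advance.
\item An \emph{adaptive} procedure chooses $A_t$ after seeing observations $1,\dots,t-1$.
\item An \emph{interactive} procedure receives all labels at the start. It then asks for scalars $\langle a,x_t\rangle$ one at a time, choosing $a$ and $t$ from all earlier answers, with at most $m$ queries for each $t$.
\end{itemize}
Let $\na\ge\nad\ge\nint$ be the smallest $n$ for which a procedure of the respective kind returns a rank-$r$ projection with $\|\hat\Pi-\Pi\|\le\epsilon$ with probability at least $2/3$, for every $V$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\mathsf P$ and may change from line to line.

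For a symmetric tensor $T$ of order $k$, we write $T[u_1,\dots,u_j]$ for its contraction with $j$ vectors. Its Frobenius norm is $\|T\|_F$. Its spectral norm $\|T\|$ is the maximum of $T[u_1,\dots,u_k]$ over unit vectors. We put $T|_W=P_W^{\otimes k}T$, and say that $T$ \emph{lives on} $W$ if $T=T|_W$. The Hermite tensors on a Euclidean space are defined by
\[
e^{\langle\theta,z\rangle-\|\theta\|^2/2}=\sum_{k\ge0}H_k(z)[\theta,\dots,\theta]/k!.
\]
For a unit vector $u$, $H_k(z)[u,\dots,u]$ is the Hermite polynomial $\He_k(\langle u,z\rangle)$. Let $\zeta_k=\EE[H_k(Z)\mid Y]$. The two exponents are
\begin{align*}
K&\triangleq\min\big\{k:\ \text{no } u\neq0 \text{ satisfies } \zeta_j[u]=0 \text{ a.s.\ for all }1\le j\le k\big\},\\
L&\triangleq\max_{S\subsetneq\RR^r}\ \min\big\{k\ge1:\ \EE[H_k(Z_{S^\perp})\mid Y,Z_S]\text{ is not a.s.\ zero}\big\}.
\end{align*}
The maximum is over proper subspaces, and $H_k(Z_{S^\perp})$ is formed in $S^\perp$. Lemma~\ref{lem:tests} shows that $L\le K<\infty$. If $r=1$ then $K=L$.

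A model is \emph{regular} if, given $Y=y$, the vector $Z$ has a positive $C^1$ density $f_y$ with respect to $\mathcal N(0,I_r)$, and $\EE\|\nabla\log f_Y(Z)\|^2<\infty$. We assume regularity only where we say so.

\section{Related Work}\label{sec:related}

The observation model comes from~\cite{kas,aks}. In~\cite{aks}, a de-biased back-projection estimates a Gaussian covariance of bounded norm with spectral error $\tilde O(\sqrt{d^3/(nm^2)})$. The matching lower bound, for uniformly random projections, follows from a contraction of Kullback--Leibler divergence by $m^2/d^2$. Proposition~\ref{prop:debias} and Lemma~\ref{lem:sdpi} are the counterparts of these two steps for every order. Gonen et al.~\cite{gonen} study subspace learning from observed coordinates, and~\cite{sketch} studies the minimax subspace risk for Gaussian covariance sketches. Linear prediction from few attributes per sample is treated in~\cite{css}.

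The closest adaptive result is due to Saad-Falcon, Ancelin and Romberg~\cite{sar}. For the leading eigenvector of a Gaussian covariance and $m=2$, they obtain squared error $O(d^2/n)$ after a warm-up of $O(d^2\log d)$ samples. They prove lower bounds of order $d^2/n$ for adaptive designs and $d^3/n$ for non-adaptive ones. They also track the dependence on the eigenvalues, which we absorb into constants. This is the case $K=L=2$, $r=1$, $m=2$ of~\eqref{eq:main}, and our lower bound shows that the warm-up, including its logarithm, is necessary.

For uncompressed data, non-Gaussian component analysis was introduced in~\cite{ngca}, and its statistical-query hardness was shown in~\cite{dks}. Damian et al.~\cite{dplb} defined the generative exponent of a single-index model. Damian, Lee and Bruna~\cite{dlb} extended it to the generative leap exponent of a multi-index model, following the notion of a leap in~\cite{abm}. Our $L$ is their exponent in variational form, with non-Gaussian $Z$ allowed. They show that order $d^{\max(1,L/2)}$ samples suffice for an efficient algorithm, with matching evidence from low-degree polynomials. The strategy of conditioning on directions already found is theirs. Dudeja and Hsu~\cite{dh} obtain unconditional lower bounds for related problems under memory constraints.

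For $m=r=1$ our problem resembles a bandit with mean reward $\langle a,v\rangle^k$. In that setting, the powers $d^k$ for adaptive and $d^{k+1}$ for non-adaptive exploration are known up to logarithms from the work of Huang et al.~\cite{huang} and Rajaraman et al.~\cite{rhjr}. See also~\cite{bos} for bandit PCA. These works concern scalar rewards. They do not give the dependence on $m$ or the separation between $K$ and $L$.

Several techniques below are borrowed. Stopping a procedure when its queries align with the truth appears in~\cite{ser,rhjr}. Noisy power iterations appear in~\cite{hp,huang}. Bounding the trace of the Fisher information under information constraints follows~\cite{bho}. Its conversion to mutual information by a logarithmic Sobolev inequality follows~\cite{alpc}, and Lemma~\ref{lem:vt} is a variant of the van Trees inequality~\cite{gl}. Estimating a tensor through robust estimates of its one-dimensional marginals is also standard; see~\cite{ort} for recent work on robust tensor estimation.

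\section{The Estimators}\label{sec:est}

\paragraph{Moment tensors.} The starting point is an unbiased estimate of $\langle u,x\rangle^j$ from one random projection.

\begin{proposition}[De-biasing]\label{prop:debias}
Let $A$ be uniform among $d\times m$ matrices with orthonormal columns. For each unit vector $u$ and $0\le j\le k$ there is a randomized function $\xi_j(u)$ of $(A,A^Tx)$ such that, for every fixed $x$,
\[
\EE\xi_j(u)=\langle u,x\rangle^j,\qquad \EE\xi_j(u)^2\le C_k\big(\langle u,x\rangle^2+\|x\|^2/m\big)^j .
\]
\end{proposition}

Let $\mathcal U$ be a $1/(2k)$-net of the unit sphere, with $|\mathcal U|\le(4k+1)^d$. For $u\in\mathcal U$, compute $\xi_k(u)$ from each observation, clip it to $[-\theta,\theta]$, and let $\hat\mu(u)$ be the average. The level $\theta$ is given in Section~\ref{sec:upperproofs}. The moment estimator is a symmetric tensor
\begin{equation}\label{eq:That}
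\hat T\in\arg\min_T\max_{u\in\mathcal U}\big|T[u,\dots,u]-\hat\mu(u)\big|.
\end{equation}
A \emph{test function} is a measurable function $\psi$ of the label with $|\psi|\le1$. Write $\He_k(s)=\sum_jb_js^j$. Replacing $\xi_k(u)$ by $\psi(y)\sum_jb_j\xi_j(u)$ gives an estimator of
\[
T_{\psi,k}\triangleq\EE[\psi(y)H_k(x)]=V^{\otimes k}T^0_{\psi,k},\qquad\text{where } T^0_{\psi,k}\triangleq\EE[\psi(Y)H_k(Z)].
\]
The equality follows by integrating the generating function over $g$. In particular, $T_{\psi,k}$ lives on $\Vc$.

\paragraph{The non-adaptive estimator.} For a seminorm $\hat N$ on a Euclidean space $W$, let $\mathrm{Fit}(\hat N,\ell)$ be an $\ell$-dimensional subspace $U\subseteq W$ that minimizes the maximum of $\hat N$ over the unit ball of $W\cap U^\perp$. Lemma~\ref{lem:tests}(a) supplies a finite list of tensors $T_i=T_{\psi_i,k_i}$ with $k_i\le K$. We estimate them by~\eqref{eq:That} and return the projection onto $\mathrm{Fit}(w\mapsto\max_i\|\hat T_i[w]\|,\,r)$.

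\paragraph{The adaptive estimator.} This estimator starts from $\hat S=\{0\}$ and adds one vector to $\hat S$ in each of $r$ rounds. Every estimate uses fresh samples. Lemma~\ref{lem:tests}(b) supplies a finite list of triples $(\psi,a,k)$ with $1\le k\le L$. In each round we go through every triple, every $a$-tuple $s_1,\dots,s_a$ from an orthonormal basis of $\hat S$, and every $\ell\in\{1,\dots,r\}$. Tuples may have repeated entries. Put
\[
T=T_{\psi,a+k},\qquad R=T[s_1,\dots,s_a]\big|_{\hat S^\perp}.
\]
If $k=1$, we call $T[s_1,\dots,s_a]$ a \emph{candidate}. If $k\ge2$, we run the following search.
\begin{enumerate}
\item Let $D=\dim\hat S^\perp$ and $D_j=\min\{D,\,2^j\max(m,C_0)\}$, for a large integer constant $C_0\ge r$. Draw a uniformly random flag $W_0\subset\dots\subset W_J=\hat S^\perp$ with $\dim W_j=D_j$.
\item Using measurements inside $\hat S\oplus W_0$, estimate $T|_{\hat S\oplus W_0}$ by~\eqref{eq:That}. This gives an estimate $\hat R$ of $R|_{W_0}$. Set $U_0=\mathrm{Fit}(w\mapsto\|\hat R[w]\|,\,\ell)\subseteq W_0$.
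\item For $j=1,\dots,J$, estimate $P_{W_j}R[u_1,\dots,u_{k-1}]$ for all tuples from an orthonormal basis of $U_{j-1}$, using Lemma~\ref{lem:vector}. Let $U_j\subseteq W_j$ be spanned by the top $\ell$ left singular vectors of the matrix with these estimates as columns.
\item Call $T[s_1,\dots,s_a,u_1,\dots,u_{k-1}]$ a candidate for each tuple from an orthonormal basis of $U_J$.
\end{enumerate}
Every candidate lies exactly in $\Vc$, whether or not the search succeeded. To end the round, we estimate all candidates to accuracy $c\epsilon$ by Lemma~\ref{lem:vector}, and add to $\hat S$ the estimate farthest from $\hat S$. After $r$ rounds we return $P_{\hat S}$.

\section{Upper Bounds and Consequences}\label{sec:upper}

The first bound does not use the hidden-subspace structure.

\begin{theorem}[Moment Upper Bound]\label{thm:moment}
Let $(y_t,x_t)$ be independent, and possibly deterministic. Suppose that $\frac1n\sum_t\EE\langle u,x_t\rangle^{2k}\le\sigma^{2k}$ for all unit vectors $u$, with $\sigma$ known. With independent uniformly random $A_t$, the estimator~\eqref{eq:That} satisfies
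\[
\Big\|\hat T-\frac1n\sum_{t=1}^n\EE x_t^{\otimes k}\Big\|\le C_k\sigma^k\sqrt{\Big(\frac dm\Big)^k\frac{d+\log(1/\delta)}{n}}
\]
with probability at least $1-\delta$. If $\sigma\ge1$, the same bound holds for the estimator of $\frac1n\sum_t\EE[\psi(y_t)H_k(x_t)]$. The constant $C_k$ depends only on $k$.
\end{theorem}

\begin{theorem}[Non-adaptive Upper Bound]\label{thm:naup}
For every model, every $1\le m\le d$ and every $\epsilon\in(0,1)$, uniformly random projections achieve $\na\le Cd(d/m)^K/\epsilon^2$.
\end{theorem}

\begin{theorem}[Adaptive Upper Bound]\label{thm:adup}
For every model, every $1\le m\le d$ and every $\epsilon\in(0,1)$,
\[
\nad\le C\,\frac{d^2}{m}\Big(\frac1{\epsilon^2}+\Gamma_L\Big).
\]
\end{theorem}

Some comments are in order.
\begin{enumerate}
\item Theorem~\ref{thm:moment} says that the effective sample size for moments of order $k$ is $n(m/d)^k$. For $k=2$ and Gaussian data it gives the spectral rate of~\cite{aks} without logarithms.
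\item Both subspace estimators use $\mathsf P$ only through a finite list of test functions and a few constants.
\item Only step 2 of the adaptive search is expensive. It takes place in dimension $O(m)$ and needs only constant relative accuracy, so its norms and its minimization can be computed on nets of size $e^{O(m)}$. The running time is therefore $e^{O(m)}\mathrm{poly}(n,d)$.
\item Adding $\mathcal N(0,\sigma^2I_m)$ noise to $A_t^Tx_t$ amounts, after rescaling, to replacing $Z$ by $(Z+\sigma g)/\sqrt{1+\sigma^2}$. The new model is regular. Its tensors $T^0_{\psi,k}$ are nonzero multiples of the old ones, so by the proof of Lemma~\ref{lem:tests} it has the same $K$ and $L$. With any fixed positive noise level, \eqref{eq:main} thus applies to every model.
\end{enumerate}

\subsection{Guarantees for Specific Models}

\emph{Principal components.} If there is no label and $Z\sim\mathcal N(0,I+\Theta)$ with $\Theta\succ0$, then $K=L=2$. Non-adaptive learning takes order $d^3/(m^2\epsilon^2)$ samples. Adaptive learning takes order $(d^2/m)(\epsilon^{-2}+\log(ed/m))$.

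\emph{Single-index regression.} If $Z\sim\mathcal N(0,1)$, then $K=L$ is the generative exponent of~\cite{dplb}. It equals $1$ for linear and logistic regression and $2$ for phase retrieval.

\emph{Non-Gaussian components and mixtures.} If $r=1$ and there is no label, then $K=L$ is the order of the first moment of $Z$ that differs from the Gaussian one. Gauss--Hermite quadrature gives mixtures of $j$ Gaussians for which this order is $2j$~\cite{dks}. For $j\ge2$, finding the direction that separates the components takes order $d^{2j}/m^{2j-1}$ adaptively compressed samples, although $O(d)$ complete samples suffice.

\emph{A large adaptivity gap.} Let $Z\sim\mathcal N(0,I_r)$, let $i$ be independent and uniform on $\{1,\dots,r\}$, and let $Y=(i,\mathrm{sign}(Z_1\cdots Z_i))$. The last coordinate first appears in $\zeta_r$, so $K=r$. For a proper subspace $S$, let $j$ be the first index with $e_j\notin S$. On the event $i=j$, the pair $(Y,Z_S)$ determines $\mathrm{sign}(Z_j)$, which is correlated with $Z_{S^\perp}$. Hence $L=1$. At constant accuracy, $\nad$ is of order $d^2/m$ and $\na$ is of order $d^{r+1}/m^r$.

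\subsection{Consequences for Measurement Budgets}

A sensor network pays for the total number $nm$ of scalar measurements. At constant accuracy, observing complete samples costs $O(d^2)$. Non-adaptive compression raises the cost by the factor $(d/m)^{K-1}$. If the fusion center can tell the sensors what to measure, the factor is only $\Gamma_L$. Feedback thus makes compression free when $L=1$, and reduces its price to exactly one logarithm when $L=2$.

\section{Lower Bounds}\label{sec:lower}

The following bounds hold for all designs and estimators of the stated kind, with no limit on computation.

\begin{theorem}[Non-adaptive Lower Bound]\label{thm:nalow}
For every model, if $m\le cd$ and $e^{-cd}\le\epsilon\le1/12$, then $\na\ge c\,d(d/m)^K/\epsilon^2$.
\end{theorem}

\begin{theorem}[Interactive Lower Bound]\label{thm:intlow}
For every model, if $m\le cd$ and $\epsilon\le1/2$, then $\nint\ge c\,d^L/m^{L-1}$.
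\end{theorem}

\begin{theorem}[Adaptive Lower Bound]\label{thm:adlow}
(a) For every model, if $m\le cd$ and $\epsilon\le1/2$, then $\nad\ge c\,d^2\Gamma_L/m$.

(b) For every regular model, if $m\le d$ and $\epsilon\le1/12$, then $\nad\ge c\,d^2/(m\epsilon^2)$.
\end{theorem}

Part (b) needs some regularity, since noiseless linear regression is solved exactly by $d$ complete samples. When $m>cd$, both rates in~\eqref{eq:main} are of order $d/\epsilon^2$, and part (b) covers them. Combining the bounds gives the main result.

\begin{corollary}[The Price of Compression]\label{cor:main}
For every regular model, both relations in~\eqref{eq:main} hold for all $d\ge3r+1$, $1\le m\le d$ and $e^{-cd}\le\epsilon\le1/12$, with constants that depend only on the model. For every model and every fixed $\epsilon\le1/12$, they hold for $m\le cd$, with constants that may also depend on $\epsilon$.
\end{corollary}

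Theorem~\ref{thm:intlow} shows that, for $L\ge3$ and constant accuracy, interaction gains at most a constant factor over adaptivity. It applies, for instance, to any training method that uses only forward passes through networks whose first layers apply at most $m$ linear forms to each sample in total. It does not apply to back-propagation, which reads the whole sample.

The corollary also shows that Theorem~\ref{thm:moment} is optimal among non-adaptive procedures, for errors between $e^{-cd}$ and $c$. Take $r=1$ and no label. Let the density of $Z$ be the standard normal density plus a small multiple of the $k$th derivative of a nonnegative smooth bump. This model is regular and has $K=k$. Moreover $\EE x^{\otimes k}-\EE g^{\otimes k}=\mu v_1^{\otimes k}$ with $\mu\ne0$. By Lemma~\ref{lem:fit}, a moment estimate with error $\epsilon$ gives a subspace estimate with error $2\epsilon/|\mu|$.

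\section{Proofs}\label{sec:proofs}

We first collect some tools, and then prove the upper and lower bounds in turn.

\subsection{Preliminary Tools}

\begin{fact}\label{fact:beta}
Let $V$ be uniformly distributed, let $P$ be a fixed projection of rank at most $m$, and put $\tau=\|PV\|_F^2$. For integers $p\ge1$,
\[
(\EE\tau^p)^{1/p}\le r(m+2p)/d,\qquad\text{and}\qquad \EE e^{d\tau/(4r)}\le2^{m/2}.
\]
If $P$ has rank $m$, then $\frac dm\|Pv_1\|^2$ has mean $1$ and variance at most $2/m$.
\end{fact}
Indeed, for rank $m$ each $\|Pv_i\|^2$ is a Beta variable with $p$th moment $\prod_{j<p}\frac{m+2j}{d+2j}\le\EE(\chi^2_m/d)^p$. The bounds on $\tau$ follow by convexity.

\begin{lemma}[Subspace Fitting]\label{lem:fit}
Let $E\subseteq W$ have dimension $\ell$. Let $N$ be a seminorm on $W$ that vanishes on $W\cap E^\perp$ and satisfies $N(w)\ge\gamma\|P_Ew\|$. If $|\hat N(w)-N(w)|\le\delta\|w\|$ for all $w$, then $U=\mathrm{Fit}(\hat N,\ell)$ satisfies $\|P_U-P_E\|\le2\delta/\gamma$.
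\end{lemma}
\begin{proof}
The objective is at most $\delta$ at $E$, and hence at $U$. Every unit vector $w\in W\cap U^\perp$ therefore has $\gamma\|P_Ew\|\le2\delta$. For subspaces of equal dimension, $\|P_U-P_E\|=\|P_E(I-P_U)\|$.
\end{proof}

\begin{lemma}[Finitely Many Tests]\label{lem:tests}
We have $L\le K<\infty$, and there is $\gamma>0$ for which the following hold.

(a) There is a finite list of pairs $(\psi,k)$, with $1\le k\le K$, such that $\max\|T^0_{\psi,k}[u]\|\ge\gamma\|u\|$ for all $u\in\RR^r$.

(b) There is a finite list of triples $(\psi,a,k)$, with $a\ge0$ and $1\le k\le L$, such that for every proper subspace $S\subset\RR^r$,
\[
\max\big\|(P_S^{\otimes a}\otimes P_{S^\perp}^{\otimes k})T^0_{\psi,a+k}\big\|_F\ge\gamma .
\]
In both parts the maximum is over the list.
\end{lemma}
\begin{proof}
The subspaces $\{u:\zeta_j[u]=0\text{ a.s.\ for }1\le j\le k\}$ decrease with $k$. If none of them is zero, then some unit vector $u$ lies in all of them. In that case $\EE[e^{\langle\theta,Z\rangle-\|\theta\|^2/2}\mid Y]$ is unchanged when $\theta$ is translated along $u$. This says that $\langle u,Z\rangle$ is standard normal and independent of $(Y,Z_{u^\perp})$, which we excluded. So $K<\infty$. For each unit vector $u$, some $\psi$ and $k\le K$ give $T^0_{\psi,k}[u]\ne0$. This condition is open in $u$, so compactness gives (a).

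By the generating function,
\begin{equation}\label{eq:block}
(P_S^{\otimes a}\otimes P_{S^\perp}^{\otimes k})T^0_{\psi,a+k}=\EE\big[\psi(Y)H_a(Z_S)\otimes H_k(Z_{S^\perp})\big].
\end{equation}
We claim that this vanishes for all $\psi$ and $a$ if and only if $\EE[H_k(Z_{S^\perp})\mid Y,Z_S]=0$. One direction is immediate. For the other, consider the tensor-valued measure $B\mapsto\EE[\psi(Y)H_k(Z_{S^\perp})\mathbf 1\{Z_S\in B\}]$. It has exponential moments and all its polynomial moments vanish, so it is zero. Since $\psi$ and $B$ are arbitrary, the claim follows.

If~\eqref{eq:block} vanished for all $\psi$, all $a$ and all $1\le k\le K$, then every $u\in S^\perp$ would annihilate $\zeta_1,\dots,\zeta_K$. Hence $L\le K$. Finally, for each proper $S$, \eqref{eq:block} is nonzero for some triple with $1\le k\le L$. This condition is open in $S$, and the Grassmannians are compact, which gives (b).
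\end{proof}

\subsection{Proof of Proposition~\ref{prop:debias}}

Multiply $A$ on the right by the triangular QR factor of an independent $d\times m$ standard Gaussian matrix. The columns $g_1,\dots,g_m$ of the product are independent $\mathcal N(0,I_d)$ vectors, and each $\langle g_i,x\rangle$ can be computed from $A^Tx$.

If $m\ge k$, we split the measurements as in~\cite{kas}. Take disjoint index sets $B_1,\dots,B_k$ of size $\lfloor m/k\rfloor$, and put $\hat x_b=|B_b|^{-1}\sum_{i\in B_b}\langle g_i,x\rangle g_i$. These vectors are independent with mean $x$, and $\EE\langle u,\hat x_b\rangle^2\le\langle u,x\rangle^2+4k\|x\|^2/m$. So $\xi_j(u)=\prod_{b\le j}\langle u,\hat x_b\rangle$ has both properties.

If $m<k$, put
\begin{equation}\label{eq:one}
\xi_j(u)=\He_j(\langle g_1,u\rangle)\langle g_1,x\rangle^j/j!.
\end{equation}
Integrating by parts $j$ times shows that its mean is $\langle u,x\rangle^j$. By Cauchy--Schwarz, its second moment is at most $C_k\|x\|^{2j}\le C_kk^j(\|x\|^2/m)^j$. \qed

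\subsection{Upper Bounds}\label{sec:upperproofs}

\noindent\textbf{Proof of Theorem~\ref{thm:moment}:}
Fix $u\in\mathcal U$, and let $X_t$ be the unclipped estimate from observation $t$. Since $\|x\|^{2k}\le d^{k-1}\sum_i\langle e_i,x\rangle^{2k}$, Proposition~\ref{prop:debias} gives
\[
\frac1n\sum_t\EE X_t^2\le\nu\triangleq C_k\sigma^{2k}(d/m)^k
\]
for both versions of the estimator. Put $\lambda=\log(2|\mathcal U|/\delta)$ and $\theta=\sqrt{n\nu/\lambda}$. Clipping changes $X_t$ by at most $X_t^2/\theta$, so the bias of $\hat\mu(u)$ is at most $\sqrt{\nu\lambda/n}$. By Bernstein's inequality and a union bound, with probability $1-\delta$ every $\hat\mu(u)$ is within $4\sqrt{\nu\lambda/n}$ of its target.

On this event the error tensor $\Delta$ satisfies $|\Delta[u,\dots,u]|\le8\sqrt{\nu\lambda/n}$ for all $u\in\mathcal U$. The map $u\mapsto\Delta[u,\dots,u]$ is $k\|\Delta\|$-Lipschitz on the sphere, and its largest absolute value is $\|\Delta\|$ by Banach's theorem. Hence $\|\Delta\|\le16\sqrt{\nu\lambda/n}$. \qed

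\medskip\noindent\textbf{Proof of Theorem~\ref{thm:naup}:}
Each moment of $\langle u,x\rangle$ is bounded uniformly in $d$, $V$ and the unit vector $u$. So with $Cd(d/m)^K/\epsilon^2$ samples, Theorem~\ref{thm:moment} estimates all the tensors $T_i$ to within $\gamma\epsilon/2$, with probability at least $2/3$. The seminorm $\max_i\|T_i[w]\|$ vanishes on $\Vc^\perp$, and is at least $\gamma\|\Pi w\|$ by Lemma~\ref{lem:tests}(a). Now apply Lemma~\ref{lem:fit}. \qed

\medskip
The adaptive bound needs two lemmas. The first is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Estimating a Contraction]\label{lem:vector}
Let $T=T_{\psi,p}$, let $u_1,\dots,u_{p-1}$ be known unit vectors, and let $W$ be a known subspace of dimension $D$. For $\delta,\beta\in(0,1)$, one can estimate $P_WT[u_1,\dots,u_{p-1}]$ to Euclidean error $\delta$ from $C_{p,\beta}\delta^{-2}D\lceil D/m\rceil$ samples, with failure probability at most $\beta\min(1,m/D)$.
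\end{lemma}

\begin{lemma}[Doubling Search]\label{lem:search}
Let $k\ge2$ and $\|R\|_F\ge\gamma_1>0$. There is $\gamma_2>0$, depending only on $\gamma_1$, $k$ and $r$, with the following property. For each fixed $\beta>0$, the search can be run with $Cd^2\Gamma_k/m$ samples so that, for some $\ell$ determined by $R$, it produces a candidate at distance at least $\gamma_2$ from $\hat S$ with probability at least $1-\beta$. Here $C$ and $C_0$ may depend on $\beta$ and $\gamma_1$.
\end{lemma}
\begin{proof}
The tensor $R$ lives on $\Vc'=P_{\hat S^\perp}\Vc$, which has dimension at most $r$. Put $\alpha_j=D_j/D$. By Fact~\ref{fact:beta}, polarization and Chebyshev's inequality,
\begin{equation}\label{eq:flag}
\tfrac12\sqrt{\alpha_j}\,\|v\|\le\|P_{W_j}v\|\le2\sqrt{\alpha_j}\,\|v\|\qquad\text{for all }v\in\Vc'\text{ and all }j,
\end{equation}
except with probability $\sum_{j<J}C/D_j\le C/C_0$. We take $C_0$ large and assume~\eqref{eq:flag}.

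\emph{A well-conditioned part of $R$.} Put $c_1=(6\sqrt r)^{-k}$, and define $\kappa$ by $2^kk\sqrt r\,\kappa=c_1/8$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the linear map $w\mapsto R[w]$. Then $\sigma_1\ge\gamma_1/\sqrt r$ and $\sigma_{r+1}=0$. Let $\ell$ be the first index with $\sigma_{\ell+1}\le\kappa\sigma_\ell$, so that
\[
\lambda\triangleq\sigma_\ell\ge\lambda_0\triangleq\kappa^r\gamma_1/\sqrt r .
\]
Let $E_*\subseteq\Vc'$ be spanned by the top $\ell$ right singular vectors, and put $R_*=R|_{E_*}$. Projecting one slot at a time gives $\|R-R_*\|_F\le k\sqrt r\kappa\lambda$. Consequently $\|R_*[w]\|_F\ge\frac\lambda2\|P_{E_*}w\|$ for all $w$.

\emph{The invariant.} We show by induction that
\begin{equation}\label{eq:inv}
\|P_{U_j}v\|\ge\tfrac14\sqrt{\alpha_j}\,\|v\|\qquad\text{for all }v\in E_*.
\end{equation}
With $U_{-1}=W_0$ and $\alpha_{-1}=\alpha_0$, the case $j=-1$ follows from~\eqref{eq:flag}. For $j\ge0$, the subspace $U_j$ is $\mathrm{Fit}(\hat N,\ell)$ for an estimate $\hat N$ of the seminorm $w\mapsto\|R[w]|_{U_{j-1}}\|_*$ on $W_j$. Here $\|\cdot\|_*$ is the spectral norm if $j=0$. If $j\ge1$ it is the Frobenius norm, by the min-max characterization of singular vectors.

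Put $E=P_{W_j}E_*$ and $N(w)=\|R_*[w]|_{U_{j-1}}\|_*$. The seminorm $N$ vanishes on $W_j\cap E^\perp$. We bound it below using three facts. By~\eqref{eq:flag}, $\|P_{E_*}w\|\ge\frac12\sqrt{\alpha_j}\|P_Ew\|$ for $w\in W_j$. By induction and $\alpha_{j-1}\ge\alpha_j/2$, the map $P_{U_{j-1}}$ has least singular value at least $\sqrt{\alpha_j}/6$ on $E_*$. Finally, for tensors of order $k-1$ that live on $r$ dimensions, the two norms differ by a factor of at most $r^{k/2}$. These facts give the first inequality below, and~\eqref{eq:flag} gives the second:
\begin{equation}\label{eq:two}
N(w)\ge c_1\lambda\alpha_j^{k/2}\|P_Ew\|,\qquad
\big\|(R-R_*)[w]|_{U_{j-1}}\big\|_*\le\tfrac18c_1\lambda\alpha_j^{k/2}\|w\|.
\end{equation}
We use enough samples to make the estimation error in $\hat N(w)$ at most $\frac18c_1\lambda_0\alpha_j^{k/2}\|w\|$. Lemma~\ref{lem:fit} then gives $\|P_{U_j}-P_E\|\le1/2$. For $v\in E_*$ we obtain $\|P_{U_j}v\|=\|P_{U_j}P_{W_j}v\|\ge\frac12\|P_{W_j}v\|$, which proves~\eqref{eq:inv}.

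Apply~\eqref{eq:two} once more, with $U_J$ in place of $U_{j-1}$ and with $\alpha_j=1$. For a unit vector $w\in E_*$ it gives $\|R[w]|_{U_J}\|_F\ge c_1\lambda_0/2$. Hence some tuple of basis vectors of $U_J$ has
\[
\|R[u_1,\dots,u_{k-1}]\|\ge\gamma_2\triangleq c_1\lambda_0r^{-k/2}/2 .
\]
This norm is the distance from the corresponding candidate to $\hat S$.

\emph{The cost.} The space $\hat S\oplus W_0$ has dimension at most $Cm$. By Theorem~\ref{thm:moment}, step 2 therefore needs $Cm\alpha_0^{-k}\le Cm(d/m)^k$ samples. For $j\ge1$ we have $D_j\ge m$, so Lemma~\ref{lem:vector} needs $C\alpha_j^{-k}D_j^2/m\le C(d^2/m)\alpha_j^{2-k}$ samples. These costs sum to at most $Cd^2\Gamma_k/m$. The failure probabilities in step 3 sum to an arbitrarily small constant, because $\sum_{j\ge1}m/D_j\le2$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:adup}:}
Suppose that a round starts with $\dim\hat S<r$ and $\|(I-\Pi)P_{\hat S}\|\le\eta<1$. Then $S=\Pi\hat S$ is a proper subspace of $\Vc$, and $\|P_S-P_{\hat S}\|\le\eta$. Take $\eta$ to be a small constant. Lemma~\ref{lem:tests}(b), applied to $V^TS$, then gives a triple with
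\[
\big\|(P_{\hat S}^{\otimes a}\otimes P_{\hat S^\perp}^{\otimes k})T_{\psi,a+k}\big\|_F\ge\gamma/2 .
\]
So for some tuple $s_1,\dots,s_a$, the norm $\|R\|_F$ is at least a constant $\gamma_1$. If $k=1$, this is already the distance from a candidate to $\hat S$. Otherwise Lemma~\ref{lem:search} applies. In both cases some candidate is at distance at least a constant $\gamma_2$ from $\hat S$.

All candidates lie in $\Vc$ and have norm at most $C$. Estimate them to accuracy $\delta\le\gamma_2/2$. The selected estimate is then within $\delta$ of $\Vc$, and at distance at least $\gamma_2/2$ from $\hat S$. After $q$ rounds, the matrix of selected vectors has bounded norm, and the product of its singular values is at least $(\gamma_2/2)^q$. Its least singular value is thus at least a constant $s_0$, and
\[
\|(I-\Pi)P_{\hat S}\|\le\sqrt r\,\delta/s_0 .
\]
With $\delta=c\epsilon$ this is at most $\min(\eta,\epsilon)$. The induction continues, and at $q=r$ we have $\|P_{\hat S}-\Pi\|\le\epsilon$.

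The number of searches and candidates is bounded, so the total failure probability can be made less than $1/3$. Each search costs at most $Cd^2\Gamma_L/m$ samples, and each candidate costs at most $Cd^2/(m\epsilon^2)$. \qed

\subsection{Lower Bounds}

Let $\PP_V$ be the law of the experiment. Let $\PP_0$ be its law when each $x_t$ is standard Gaussian and independent of the labels. For one sample and a fixed measurement matrix $A$, put
\[
w=A^Tx,\qquad M=V^TAw,\qquad Q=V^TAA^TV,\qquad \tau=\mathrm{tr}\,Q=\|A^TV\|_F^2 .
\]
We call $\tau$ the \emph{overlap}. Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. If $\tau<1$, the likelihood ratio of $(y,w)$ under $\PP_V$ against $\PP_0$ is
\begin{equation}\label{eq:F}
F(y;M,Q)=\EE[\Lambda(Z;M,Q)\mid Y=y],\qquad \Lambda(z;M,Q)=\frac{\varphi_{I-Q}(z-M)}{\varphi_I(z)} .
\end{equation}
To see this, note that $w$ has law $\mathcal N(A^TVz,\,I-A^TVV^TA)$ given $z$. If $z$ were standard Gaussian, then $w$ would be standard Gaussian, and $z$ would have law $\mathcal N(M,I-Q)$ given $w$. Bayes' rule identifies $\Lambda$ as the likelihood ratio of $w$ given $z$. The same argument shows that $F$ is a probability density for every $d\times r$ matrix $V$ with $\tau<1$, so we may take Euclidean gradients in $V$.

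Formula~\eqref{eq:F} remains valid if the columns of $A$ are chosen sequentially. Indeed, a fixed sequence of answers determines $A$, and the conditional densities of the answers multiply to the density of $A^Tx$ for that fixed $A$. For the same reason, the likelihood ratio of an interactive transcript is the product of~\eqref{eq:F} over the samples. By Gram--Schmidt, we may assume that the queries to any one sample are orthonormal.

The next three lemmas are proved in Appendix~\ref{app:lemmas}. In the first two, $\tau_0\le1/2$ is a sufficiently small constant, and all constants may depend on $k$.

\begin{lemma}[Strong Data-Processing Inequality]\label{lem:sdpi}
Suppose that $\zeta_1=\dots=\zeta_{k-1}=0$. There is a function $G\ge1$, with $\EE G(Y)^3<\infty$, for which the following holds for almost every $y$. Consider any rule that makes at most $d$ sequential orthonormal queries to one sample and always keeps $\tau\le\tau_0$. The laws of its answers satisfy
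\[
KL\big(\PP_V(\cdot\mid y)\,\|\,\PP_0(\cdot\mid y)\big)\le C\,G(y)^3\,\EE_V[\tau^k\mid y].
\]
\end{lemma}

For a uniformly random projection, $\EE\tau^k\le C(m/d)^k$. The case $k=2$ corresponds to the contraction found in~\cite{aks}.

Fisher information can be infinite at large overlap, so we also use a modified experiment. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\tau_0/2]$ and to $0$ on $[\tau_0,\infty)$. In the \emph{censored experiment}, the observation $(y,w)$ for a given $A$ has likelihood ratio
\[
\tilde F=1+\chi(\tau)(F-1).
\]
This is positive and smooth in $V$. The two experiments can be coupled to agree until a measurement with overlap greater than $\tau_0/2$ is chosen.

\begin{lemma}[Fisher Information]\label{lem:fisher}
Suppose that $\zeta_j[e_i]=0$ for $1\le j<k$. In the censored experiment, for all $A$ and $V$, the score $\nabla_{v_i}\log\tilde F$ has mean zero, and its expected squared norm is at most $Cm\tau^{k-1}$.
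\end{lemma}

\begin{lemma}[Estimation on the Sphere]\label{lem:vt}
Let $v$ be uniform on the unit sphere of $\RR^D$, where $D\ge2r+2$. Let the data have a density $p_v$ that is positive and $C^1$ in $v$, with integrable score $\mathsf s=\nabla\log p_v$, the gradient being taken along the sphere. Suppose that a projection $\hat P$ of rank at most $r$, computed from the data, satisfies $\|v-\hat Pv\|\le\epsilon\le1/12$ with probability at least $1/2$. Then
\[
\EE\big\|\EE[\mathsf s\mid v,\hat P]\big\|^2\ge D^2/(144\epsilon^2).
\]
\end{lemma}

We will repeatedly reveal some columns $V_1$ of $V$ to the learner. In that case we replace $\hat\Pi$ by the projection $\hat P$ onto the range of $(I-V_1V_1^T)\hat\Pi$. If $\|\hat\Pi-\Pi\|\le\epsilon$, then $\|v-\hat Pv\|\le\epsilon$ for each remaining column $v$.

Let $\mathcal B$ be the event that, for some sample, the measurements have overlap greater than $\tau_0/2$, or that $\|\hat PV\|_F^2>\tau_0/2$. Suppose that $V$ is uniform and independent of the measurements and of $\hat P$. By Fact~\ref{fact:beta},
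\begin{equation}\label{eq:rare}
\PP(\mathcal B)\le C(n+1)2^{m/2}e^{-d\tau_0/(8r)}\le e^{-c_2d},\qquad c_2\triangleq\tau_0/(16r).
\end{equation}
The last inequality holds if $m\le cd$ and $n\le d^{K+2}e^{2cd}$, for small enough $c$. Note that $m\le cd$ forces $d\ge1/c$. Wherever we use~\eqref{eq:rare} we may assume this bound on $n$, since otherwise the claimed lower bound already holds.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:nalow}:}
Choose coordinates in $\RR^r$ so that $e_r$ annihilates $\zeta_1,\dots,\zeta_{K-1}$. Draw $V$ uniformly and reveal its first $r-1$ columns. Their orthogonal complement can be identified with $\RR^D$, where $D=d-r+1$, and $v_r$ is uniform on its unit sphere.

The design is independent of $V$. By the union bound in~\eqref{eq:rare}, the true and censored experiments therefore differ with probability at most $1/6$. So the procedure succeeds in the censored experiment with probability at least $1/2$. There, given $V$ and the design, the scores of the $n$ observations are independent and centered. Lemmas~\ref{lem:vt} and~\ref{lem:fisher} and Fact~\ref{fact:beta} give
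\[
\frac{D^2}{144\epsilon^2}\le Cm\sum_{t=1}^n\EE\tau_t^{K-1}\le Cnm\Big(\frac md\Big)^{K-1},
\]
which is the claim. \qed

\medskip\noindent\textbf{Reduction to the largest leap:}
For Theorems~\ref{thm:intlow} and~\ref{thm:adlow}(a), choose a subspace $S$ that attains the maximum in the definition of $L$. Fix the restriction of $V$ to $S$, reveal it, and append $Z_S$ to the label. The original observations can be computed from the new label and at most $m$ measurements orthogonal to $VS$. This leaves the model $((Y,Z_S),Z_{S^\perp})$ in dimension $d-\dim S$.

We may therefore assume that $\zeta_1=\dots=\zeta_{L-1}=0$, that $V$ is uniform, and that the procedure returns a projection $\hat P$ of bounded rank with $\|\hat PV\|_F^2\ge3/4$ with probability at least $2/3$.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:intlow}:}
Put $G_t=G(y_t)^3$, $\bar G=12\,\EE G(Y)^3$, $p=10m$, and
\[
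b=e\,n\bar G\,\big(r(m+2pL)/d\big)^L\le Cn(m/d)^L .
\]
Let $\tau_t$ be the overlap of the queries made so far to sample $t$. For each fixed $V$, stop the procedure just before any query that would make $\max_t\tau_t>\tau_0$ or $\sum_tG_t\tau_t^L>b$.

The log-likelihood ratio of the stopped transcript is $\sum_t\log F(y_t;M_t,Q_t)$. Condition on the internal randomness, on all labels, and on all samples other than $x_t$. The stopped procedure is then a rule of the kind covered by Lemma~\ref{lem:sdpi}. Summing over $t$, we find that the stopped transcripts satisfy
\[
KL(\PP_V\|\PP_0)\le C\,\EE_V\sum_tG_t\tau_t^L\le Cb .
\]

Let $\mathcal A$ be the event that $\sum_tG_t\le n\bar G$, and that the procedure either is stopped or returns $\hat P$ with $\|\hat PV\|_F^2\ge3/4$. In the true experiment, Markov's inequality shows that $\mathcal A$ has probability at least $2/3-1/12>1/2$.

Under $\PP_0$, the run of the procedure without stopping is independent of $V$. Condition on such a run with $\sum_tG_t\le n\bar G$. By Minkowski's inequality and Fact~\ref{fact:beta}, the final value of $\sum_tG_t\tau_t^L$ has $p$th moment at most $(b/e)^p$ over $V$. So it exceeds $b$ with probability at most $e^{-p}$. Overlaps only increase during a run, and hence~\eqref{eq:rare} shows that $\mathcal A$ has probability at most $e^{-p}+e^{-c_2d}\le2e^{-10m}$.

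Apply the binary entropy inequality of Appendix~\ref{app:tools} to the joint laws of $V$ and the stopped transcript. It gives
\[
Cb\ge\tfrac12(10m-\log2)-\log2\ge m .
\]
Therefore $n\ge cm(d/m)^L$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:adlow}(a):}
For $L\ge3$ the claim follows from Theorem~\ref{thm:intlow}. Let $L\le2$, and run the procedure in the censored experiment. By the coupling, $\mathcal B$ has the same probability in both experiments, which is at least $2/3$. Let $I_t$ be the mutual information between $V$ and the transcript up to time $t$, including the internal randomness. By~\eqref{eq:rare} and the binary entropy inequality,
\begin{equation}\label{eq:need}
I_n\ge\tfrac23c_2d-\log2\ge c_2d/2 .
\end{equation}

Let $p_V=\prod_{s\le t}\tilde F_s$ be the density of this transcript with respect to $\PP_0$, and put $\mathcal J_t=\EE\|\nabla_V\log p_V\|_F^2$. For each transcript, apply the logarithmic Sobolev inequality to $V\mapsto p_V$, and then integrate over $\PP_0$. This gives $I_t\le C\mathcal J_t/d$. The scores are martingale differences, so Lemma~\ref{lem:fisher} gives
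\[
\mathcal J_{t+1}\le\mathcal J_t+Cm\,\EE\tau_{t+1}^{L-1}.
\]
If $L=1$, then $I_n\le Cnm/d$, and~\eqref{eq:need} yields $n\ge cd^2/m$.

If $L=2$, we use that $A_{t+1}$ is determined by the transcript up to time $t$. The variational entropy inequality and Fact~\ref{fact:beta} give $\EE\tau_{t+1}\le4r(m+I_t)/d$. Therefore
\[
\mathcal J_{t+1}+md\le(1+Cm/d^2)(\mathcal J_t+md).
\]
Since $\mathcal J_0=0$, it follows that $I_n\le Cm\exp(Cnm/d^2)$. For $m\le cd$, comparison with~\eqref{eq:need} yields $n\ge c(d^2/m)\log(ed/m)$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:adlow}(b):}
Return to the original model. Fix and reveal the first $r-1$ columns of $V$, and draw $v_r$ uniformly from the remaining sphere. The output is a function of the complete data $(y_t,x_t)_{t\le n}$ and the internal randomness. We apply Lemma~\ref{lem:vt} to the complete data. Their density is $\prod_tf_{y_t}(V^Tx_t)$, and their score is
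\[
\mathsf s=\sum_th_t\,(I-\Pi)g_t,\qquad h_t=\partial_r\log f_{y_t}(z_t).
\]
Let $g_t'$ be the projection of $g_t$ onto the range of $(I-\Pi)A_t$. The observations depend on $g_t$ only through $g_t'$. Given $V$, the internal randomness and all the $(y_t,z_t,g'_t)$, the remainders $(I-\Pi)g_t-g_t'$ are centered. Hence
\[
\EE[\mathsf s\mid v_r,\hat P]=\EE\Big[\sum_th_tg_t'\ \Big|\ v_r,\hat P\Big].
\]
The terms $h_tg_t'$ are martingale differences with $\EE\|h_tg_t'\|^2\le m\,\EE h_t^2\le Cm$. Lemma~\ref{lem:vt} now gives $Cnm\ge(d-r+1)^2/(144\epsilon^2)$. \qed

\section{Conclusions}\label{sec:concl}

The cost of compression in a hidden-subspace model is set by two integers. Random projections are optimal among non-adaptive designs, and they reduce the effective sample size by the factor $(m/d)^K$. Adaptive designs can build on directions already found, and they pay only for the largest leap $L$.

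Our constants depend on the model in a way that we have not quantified, so the results do not cover a hidden dimension that grows with $d$. Two other questions remain. One is the best sample complexity attainable in polynomial time when $m\gg\log d$. The other is when an interactive procedure can avoid the logarithm at $L=2$.

\begin{thebibliography}{99}\small
\bibitem{abm} E. Abbe, E. Boix-Adser\`a, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. \emph{COLT}, 2023.
\bibitem{alpc} E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. \emph{ISIT}, 2019.
\bibitem{aks} M. Azizyan, A. Krishnamurthy, A. Singh. Extreme compressive sampling for covariance estimation. arXiv:1506.00898, 2015.
\bibitem{banach} S. Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Mathematica}, 1938.
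\bibitem{bho} L. P. Barnes, Y. Han, A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 2020.
\bibitem{ngca} G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, K.-R. M\"uller. In search of non-Gaussian components of a high-dimensional distribution. \emph{JMLR}, 2006.
\bibitem{bos} M. Blanchard, D. Ostrovskii, A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.
\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{ck} E. Carlen, P. Kr\'ee. $L^p$ estimates on iterated stochastic integrals. \emph{Annals of Probability}, 1991.
\bibitem{css} N. Cesa-Bianchi, S. Shalev-Shwartz, O. Shamir. Efficient learning with partially observed attributes. \emph{JMLR}, 2011.
\bibitem{dlb} A. Damian, J. D. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. Preprint, 2025.
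\bibitem{dplb} A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. \emph{COLT}, 2024.
\bibitem{dks} I. Diakonikolas, D. M. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{dh} R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Annals of Statistics}, 2024.
\bibitem{sketch} Finite-resolution information in Gaussian covariance sketches. arXiv:2612.16060, 2026.
\bibitem{gl} R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
\bibitem{gonen} A. Gonen, D. Rosenbaum, Y. Eldar, S. Shalev-Shwartz. Subspace learning with partial information. \emph{JMLR}, 2016.
\bibitem{hp} M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. \emph{NeurIPS}, 2014.
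\bibitem{huang} B. Huang, K. Huang, S. Kakade, J. D. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. \emph{NeurIPS}, 2021.
\bibitem{kas} A. Krishnamurthy, M. Azizyan, A. Singh. Subspace learning from extremely compressed measurements. \emph{Asilomar}, 2014.
\bibitem{meckes} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{ort} R. I. Oliveira, Z. F. Rico, P. Thompson. Robust dimension-free estimation of simple random tensors: optimal guarantees under heavy tails and adversarial contamination. arXiv:2609.00675, 2026.
\bibitem{rhjr} N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. \emph{Annals of Statistics}, 2024.
\bibitem{sar} A. Saad-Falcon, B. Ancelin, J. Romberg. Global convergence of adaptive sensing for principal eigenvector estimation. \emph{ICML}, 2026. arXiv:2505.10882.
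\bibitem{ser} M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\end{thebibliography}

\appendix
\section{Standard Inequalities}\label{app:tools}

\emph{Bernstein's inequality}~\cite{blm}. Let $n$ independent centered variables be bounded by $B$ and have average variance at most $\nu$. With probability at least $1-2e^{-\lambda}$, their mean has absolute value at most $\sqrt{2\nu\lambda/n}+2B\lambda/(3n)$.

\emph{Banach's theorem}~\cite{banach}. A symmetric tensor satisfies $\|T\|=\max_{\|u\|=1}|T[u,\dots,u]|$.

\emph{Entropy inequalities}~\cite{blm}. For probability measures $\PP,\PP'$ and a bounded function $f$, the variational inequality states that $\EE f\le KL(\PP\|\PP')+\log\EE'e^f$. For an event $\mathcal A$, the binary inequality states that $KL(\PP\|\PP')\ge\PP(\mathcal A)\log(1/\PP'(\mathcal A))-\log2$.

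\emph{Martingale moments}~\cite{ck}. A continuous real martingale started at zero satisfies $\EE|M_t|^{2p}\le(8p)^p\,\EE\langle M\rangle_t^p$ for $p\ge1$.

\emph{Logarithmic Sobolev inequality}~\cite[Chapter 5]{meckes}. For uniformly distributed $V$ and a positive smooth function $f$ on $\RR^{d\times r}$,
\[
\EE[f\log f]-\EE f\,\log\EE f\le\frac Cd\,\EE\frac{\|\nabla f\|_F^2}{f},
\]
with $C$ universal. This is the inequality for $SO(d)$, applied to a function of the first $r$ columns.

\section{Proofs of Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:vector}}

Let $w_1,\dots,w_D$ be an orthonormal basis of $W$. The $i$th coordinate of the target is the mean of
\[
X_i=\psi(y)H_p(x)[u_1,\dots,u_{p-1},w_i].
\]
This is $\psi(y)$ times a polynomial with bounded coefficients in the $\langle u_j,x\rangle$ and $\langle w_i,x\rangle$. Hence $\EE X_i^4\le C$.

If $m\ge2p$, one sample gives $X_i$ for a block of $\lceil m/2\rceil$ indices. If $m<2p$, we use blocks of one index, and measure $x$ along a standard Gaussian vector in the span of $u_1,\dots,u_{p-1},w_i$. Formula~\eqref{eq:one} and polarization then give an unbiased estimate of $X_i$. Its fourth moment is bounded because this span has dimension at most $p$. In both cases there are at most $C\lceil D/m\rceil$ blocks.

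Average over $n_0$ fresh samples for each block. The error in each coordinate has second moment at most $C/n_0$ and fourth moment at most $C/n_0^2$. Different blocks are independent. So the squared norm of the error has mean at most $CD/n_0$ and variance at most $CD\min(m,D)/n_0^2$. Take $n_0=\lceil C_{p,\beta}D/\delta^2\rceil$ and apply Chebyshev's inequality. \qed

\subsection{Pointwise Bounds on the Likelihood Ratio}

\begin{lemma}\label{lem:point}
Fix $k\ge1$. There are constants $\tau_1,C_1>0$ and a function $G\ge1$ with $\EE G(Y)^3<\infty$ for which the following hold for almost every $y$. Let $\tau\le\tau_1$, and put $\rho=\|M\|+\sqrt\tau$ and $\Ec=C_1G(y)e^{C_1\|M\|^2}$.

(a) $F\le\Ec$ and $1/F\le\Ec$.

(b) If $\zeta_j=0$ for $1\le j<k$, then $|F-1|\le\Ec\rho^k$.

(c) If $\zeta_j[e_i]=0$ for $1\le j<k$, then $\|\nabla_{v_i}F\|\le\Ec(1+\|w\|)\rho^{k-1}$.
\end{lemma}
\begin{proof}
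Put $\eta=\min(1,c_0/6)$, $\tau_1=\eta/2$ and $G(y)=\EE[e^{2\eta\|Z\|^2}\mid Y=y]$. Jensen's inequality gives $\EE G(Y)^3<\infty$. From~\eqref{eq:F},
\[
|\log\Lambda|\le\tau+\tau\|z\|^2+2\|z\|\|M\|+\|M\|^2\le1+\eta\|z\|^2+C\|M\|^2 .
\]
This proves (a), because $1/F\le\EE[1/\Lambda\mid y]$. Each derivative of $\Lambda$ in $(M,Q)$ is $\Lambda$ times a polynomial in $(z,M)$ with bounded coefficients. So $F$ is smooth, and its derivatives of order at most $k$ are bounded by $CG(y)e^{C\|M\|^2}$.

Give weight $1$ to the entries of $M$ and weight $2$ to the entries of $Q$. Acting on $\varphi_{I-Q}(z-M)$, the derivative $\partial_{M_i}$ equals $-\partial_{z_i}$. By the heat equation, $\partial_{Q_{ij}}$ is a constant multiple of $\partial_{z_i}\partial_{z_j}$. Recall that $H_j=(-1)^j\nabla^j\varphi_I/\varphi_I$. It follows that a derivative of $F$ of total weight $j$, evaluated at $(M,Q)=(0,0)$, is a constant times the entry of $\zeta_j$ with the same indices.

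Under the assumption in (b), the Taylor series of $F-1$ therefore has no monomials of weight less than $k$. Expand it to ordinary degree $k-1$. Each surviving monomial is at most $C\rho^k(1+\|M\|)^k$ in absolute value. The remainder is at most $CG(y)e^{C\|M\|^2}(\|M\|+\tau)^k$. This proves (b).

Under the assumption in (c), the same argument gives
\[
|\partial_{M_i}F|\le CG(y)e^{C\|M\|^2}\rho^{k-1},\qquad |\partial_{Q_{ij}}F|\le CG(y)e^{C\|M\|^2}\rho^{\max(k-2,0)} .
\]
Only $M_i$ and the entries $Q_{ij}=Q_{ji}$ depend on $v_i$. Since $\|\nabla_{v_i}M_i\|=\|w\|$ and $\|\nabla_{v_i}Q_{ij}\|\le2\sqrt\tau$, the chain rule gives (c).
\end{proof}

The constant $C_1$ does not depend on $\tau_0$. We take $\tau_0\le\tau_1$ small in terms of $C_1$, $k$ and $r$.

\subsection{Proof of Lemma~\ref{lem:sdpi}}

Fix $y$. Under $\PP_0$, the answer $w_j$ to the query $a_j$ is standard normal given the past. Represent the answers as increments of a Brownian motion. Then $M=\sum_j(V^Ta_j)w_j$ is a stochastic integral, and each of its coordinates has quadratic variation at most $\tau$. The martingale moment inequality gives
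\begin{equation}\label{eq:bdg}
\EE_0\|M\|^{2p}\le(8rp)^p\,\EE_0\tau^p .
\end{equation}
Expanding the exponential and using $\tau\le\tau_0$, we obtain
\[
\EE_0\|M\|^{2k}e^{2C_1\|M\|^2}\le\EE_0\tau^k\sum_{j\ge0}\frac{(2C_1\tau_0)^j}{j!}\big(8r(k+j)\big)^{k+j}\le C\,\EE_0\tau^k .
\]
The series converges for small $\tau_0$, because $(k+j)^j\le j!\,e^{k+j}$. Splitting on $\|M\|\le1$ also gives
\[
\tau^ke^{2C_1\|M\|^2}\le e^{2C_1}\tau^k+\|M\|^{2k}e^{2C_1\|M\|^2}.
\]
By Lemma~\ref{lem:point}(b), therefore,
\[
KL\le\EE_0(F-1)^2\le CG(y)^2\,\EE_0\tau^k .
\]
It remains to change the measure. By~\eqref{eq:bdg} and Markov's inequality,
\[
\EE_0[\tau^k\mathbf 1\{\|M\|>1\}]\le(8rk\tau_0)^k\,\EE_0\tau^k\le\tfrac12\EE_0\tau^k .
\]
On the event $\|M\|\le1$, Lemma~\ref{lem:point}(a) gives $1/F\le CG(y)$. Hence
\[
\EE_0\tau^k\le2\,\EE_0[\tau^k\mathbf 1\{\|M\|\le1\}]\le CG(y)\,\EE_V\tau^k ,
\]
which completes the proof. \qed

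\subsection{Proof of Lemma~\ref{lem:fisher}}

The gradient vanishes if $\tau>\tau_0$, so assume $\tau\le\tau_0$. Then $1/\tilde F\le\max(1,1/F)\le\Ec$, and
\[
\nabla_{v_i}\tilde F=\chi(\tau)\nabla_{v_i}F+\chi'(\tau)(F-1)\nabla_{v_i}\tau .
\]
The second term is nonzero only if $\tau\ge\tau_0/2$, in which case $\rho$ is bounded below. So Lemma~\ref{lem:point} gives $\|\nabla_{v_i}\tilde F\|\le C\Ec(1+\|w\|)\rho^{k-1}$. Since $\|M\|^2\le\tau_0\|w\|^2$, this bound justifies differentiating the identity $\EE_0\tilde F=1$. The score is thus centered.

Under $\PP_0$, the label is independent of $w\sim\mathcal N(0,I_m)$, and $M\sim\mathcal N(0,Q)$. For small $\tau_0$, H\"older's inequality gives
\[
\EE_0\frac{\|\nabla_{v_i}\tilde F\|^2}{\tilde F}\le C\,\EE G(Y)^3\;\EE_0\big[(1+\|w\|)^2\rho^{2k-2}e^{3C_1\|M\|^2}\big]\le Cm\tau^{k-1},
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:vt}}

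Fix the data, and put $q=\|v-\hat Pv\|^2$ and $\phi=\sqrt{\epsilon^2+q}$. Let $\Delta$ be the Laplacian of the sphere. We have $\|\nabla q\|^2=4q(1-q)$ and $\Delta q\ge2(D-r)-2Dq$. Hence $\|\nabla\phi\|\le1$, and
\[
\Delta\phi\ge\frac{D-r-Dq}{\phi}-\frac{q(1-q)}{\phi^3}\ge\frac{D-r-1}{\phi}-D .
\]
Integrate by parts against $p_v$ on the sphere, and then integrate over the data. This gives $\EE\Delta\phi=-\EE\langle\nabla\phi,\mathsf s\rangle$. The vector $\nabla\phi$ is a function of $(v,\hat P)$, and $\phi\le\sqrt2\epsilon$ with probability at least $1/2$. Therefore
\[
\EE\big\|\EE[\mathsf s\mid v,\hat P]\big\|\ge\EE\Delta\phi\ge\frac{D-r-1}{2\sqrt2\,\epsilon}-D\ge\frac{D}{12\epsilon}.
\]
Jensen's inequality finishes the proof. \qed

\end{document}
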